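# On Adaptive Minimax Estimators for Shift-Invariant Classes

Claude

*Autonomous unpublished manuscript*

Adaptive estimation is studied for arbitrary convex symmetric shift-invariant classes of periodic functions and arbitrary shift-invariant norms. We show that neither the class nor the loss needs to be known, unless estimating the whole function is scarcely harder than estimating one Fourier coefficient. If it is $K$ times harder, one estimator solves $M$ problems with nested classes at the price $\sqrt{1+\ln M/\ln K}$, and this price is sharp. For the $L_\pi$ losses the classes need not be nested. In density estimation, heavy-tailed regression and white noise this gives adaptive estimators that are minimax up to a constant, with no logarithmic factor, on classes whose minimax rates need never be computed in closed form.

## 1. INTRODUCTION

Let $f$ be an unknown real function on the torus $\mathbb T^d$. In density estimation we observe $N$ independent points with density $1+f$. In regression we observe $N$ independent pairs $(X_i,y_i)$ with uniform $X_i$ and $E(y_i\mid X_i)=f(X_i)$. In the white noise model we observe $Y=f+N^{-1/2}\xi$. Given a set $\mathcal F$ and a seminorm $\ell$, put

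$$R_N(\hat f;\mathcal F,\ell)=\sup_{f\in\mathcal F}\big(E\,\ell^2(\hat f-f)\big)^{1/2},\qquad \rho_N(\mathcal F,\ell)=\inf_{\hat f}R_N(\hat f;\mathcal F,\ell).$$

Estimators take values in $L_2$ and may be randomized.

Wavelet shrinkage comes within a logarithmic factor of $\rho_N$ for many classes and losses at once [10]. Delyon and Juditsky [9] removed this factor on a given Besov ball. Apart from a boundary case, their estimator has the minimax rate for all Sobolev losses $\|\cdot\|_{\sigma,\pi}$ simultaneously. Its thresholds depend on the smoothness of the ball. Two questions arise. Which classes have an estimator that is minimax for all these losses? Can it be built without knowing the class?

The available answers concern particular scales. Juditsky [13] obtained adaptive estimators on Besov balls. Lepski [18] did so on anisotropic Nikolskii classes in white noise, for a given $L_\pi$ loss. For densities in those classes, Goldenshluger and Lepski [12] obtained the rates up to logarithms. Schmidt-Hieber [23] adapted to all $L_\pi$ losses together on Hölder balls. He asked for a generic construction and left other classes open.

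General methods have given less. For one loss $L_\pi$ with $\pi\le2$, arbitrary estimators can be aggregated with a nearly parametric remainder, but for $\pi>2$ this is impossible [11]. Juditsky and Nemirovski [14] treat arbitrary convex classes and one seminorm. Their guarantee takes more observations, by a factor logarithmic in the number of classes, and assumes a bound on the minimax risks of pairwise unions. There are also real obstructions: under pointwise loss, adaptation costs a logarithm [16].

We show that shift invariance removes these obstructions. Take polynomially many bounded convex symmetric shift-invariant classes that are nested or have a common unconditional orthonormal basis. For every $\eta>0$ there is one estimator with

$$R_N(\hat f;\mathcal F,\|\cdot\|_\pi)\le C\big(\rho_N(\mathcal F,\|\cdot\|_\pi)+N^{-1/2+\eta}\big)$$

for all these classes, all $1\le\pi\le N$, and $\pi=\infty$. For nested classes, in any number, a similar bound holds for all Sobolev losses, and $L_\pi$ may be replaced by any rearrangement-invariant norm.

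The reason is the following. To combine many estimators, each should fail with polynomially small probability. A majority vote over subsamples achieves this, but it divides the sample size by $\ln N$. The extra reliability really concerns only pairs of functions at $L_2$ distance about $\sqrt{\ln N/N}$. Consider the difference of such a pair. Either it has polynomially many well separated shifts, or its loss is accounted for by a few harmonics. In the first case the minimax risk has already paid for this pair, and in the second the pair is harmless.

Section 2 contains the general result and two lower bounds. Section 3 applies it to the three models. All proofs are in Section 4.

## 2. STATISTICS OF SHIFT-INVARIANT CLASSES

### 2.1. Classes and Losses

The torus carries its normalized Lebesgue measure $|\cdot|$, and $\tau_xf=f(\cdot-x)$.

A *class* is a nonempty convex set $\mathcal F\subset L_2$ such that $f*\mu\in\mathcal F$ whenever $f\in\mathcal F$ and $\mu$ is a signed measure of total variation at most one. Classes are symmetric and shift invariant. Conversely, every nonempty closed convex symmetric shift-invariant set is a class.

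A *loss* is a lower semicontinuous seminorm $\ell:L_2\to[0,\infty]$ with $\ell(\tau_xg)=\ell(g)$. Examples are the $L_\pi$ norms and the usual Besov, Triebel–Lizorkin, Orlicz and Morrey norms.

A *harmonic* is a function $a\cos(k\cdot x+c)$ with $k\in\mathbb Z^d$. For a noise level $\varepsilon$, set

$$\varpi(\mathcal F,\ell)=\sup\{\ell(h):\ h\in\mathcal F\text{ is a harmonic},\ \|h\|_2\le\varepsilon\}.$$

This measures the difficulty of the problem with one known frequency. For every $L_\pi$ loss, $\varpi\le\sqrt2\,\varepsilon$.

A family of classes is *$b$-compatible*, where $b\ge2$, if for any two members $\mathcal F,\mathcal F'$, each $g\in\mathcal F+\mathcal F'$ can be written as

$$g=h+h',\qquad h\in b\mathcal F,\quad h'\in b\mathcal F',\quad \|h\|_2,\ \|h'\|_2\le b\|g\|_2. \tag{1}$$

A *chain*, that is, a family totally ordered by inclusion, is 2-compatible: assign all of $g$ to the larger class.

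For a second example fix an orthonormal basis, and call a set *solid* if it is stable under decreasing the moduli of the coefficients. Suppose that each member $\mathcal F$ satisfies $\mathcal F\subset\mathcal G\subset b\mathcal F$ for some solid $\mathcal G$. Then the family is $b$-compatible. Indeed, for $g=f+f'$ take $h=g|f|/(|f|+|f'|)$ coefficient by coefficient, with $0/0=0$. A smooth wavelet basis serves for the Besov and Triebel–Lizorkin balls, and a tensor wavelet basis serves for their versions with dominating mixed smoothness.

### 2.2. Main Result

Let $\mathcal U$ be a class. To each $f\in\mathcal U$ corresponds a nonempty set $\mathcal P_f$ of possible laws of an observation $Y$. The following assumptions involve numbers $\varepsilon>0$ and $\kappa\ge1$.

*Assumption 1.* There are laws $P_f\in\mathcal P_f$ whose Kullback–Leibler divergences satisfy $\mathrm{KL}(P_f,P_0)\le\kappa\varepsilon^{-2}\|f\|_2^2$.

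*Assumption 2.* For each unit vector $v\in L_2$ and each $u\ge1$ there is a statistic $\hat v(Y)$ such that, for all $f\in\mathcal U$ and $P\in\mathcal P_f$,

$$P\{|\hat v-\langle f,v\rangle|>\kappa\varepsilon\sqrt u\}\le e^{-u}.$$

*Assumption 3.* There are a Markov kernel $S$ on the sample space and $\gamma\in[1/\kappa,1]$ with the following property. If $P\in\mathcal P_f$, then $Q=PS$ belongs to $\mathcal P_{\gamma f}$, and every measurable $\varphi$ with $0\le\varphi\le1$ satisfies

$$\int (S\varphi)^{-1}\,dP\le\Big(\int\varphi\,dQ\Big)^{-2}. \tag{2}$$

Call $r>0$ *attainable* for $(\mathcal F,\ell)$ if some estimator $T(Y)$ has $P\{\ell(T-f)\le r\}\ge3/4$ for all $f\in\mathcal F$ and $P\in\mathcal P_f$.

We are given $M$ problems $(\mathcal F_t,\ell_t)$ with $\mathcal F_t\subset\mathcal U$, attainable radii $r_t$, and positive numbers $\varpi_t\ge\varpi(\mathcal F_t,\ell_t)$. Classes and losses may be repeated.

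*Assumption 4.* One of the following holds.

(a) The classes form a chain, the losses are arbitrary, and $b=2$.

(b) The classes are $b$-compatible, and the losses are either all equal or all of the form $\|\cdot\|_{\pi_t}$ with $1\le\pi_t\le\infty$.

**THEOREM 1.** *Let Assumptions 1–4 hold and let $0<\delta\le1/2$. There is an estimator $\hat f$, based on two independent copies of $Y$, such that for every $f\in\mathcal U$ and $P\in\mathcal P_f$, with probability at least $1-\delta$,*

$$\ell_t(\hat f-f)\le C(\kappa)\,b\,r_t\left(1+\frac{\ln(M/\delta)}{\ln(e+r_t/\varpi_t)}\right)^{1/2}\quad\text{for all $t$ with } f\in\mathcal F_t. \tag{3}$$

*In case (a), $\hat f$ takes values in the largest class.*

Several remarks are in order.

- If $r_t/\varpi_t\ge\varepsilon^{-\eta}$ and $M/\delta\le\varepsilon^{-A}$, the last factor in (3) is at most $\sqrt{1+A/\eta}$. Polynomially many classes and losses then cost only a constant.

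- Assumption 2 plays the role of the moderate deviation bound in [9]. Assumption 3 is a reverse hypercontractive inequality [5, 20]. We use it to produce a short list containing a good estimate. Related ideas appear in converse theorems of information theory [1, 19]. The list is pruned by tests between convex sets, as in [3, 14]. The last step in case (a) is Lepski's rule [17].

- Shift invariance enters only through the next lemma. It bounds the modulus of continuity at a radius larger than $\varepsilon$ by the risk at noise level $\varepsilon$. Such bounds are familiar for Besov balls in the sparse zone [10]. Our proof applies to every class and loss, and uses Bogolyubov's convolution argument [4].

**LEMMA 1.** *Let Assumption 1 hold and let $r$ be attainable for $(\mathcal F,\ell)$. Let $\varpi\ge\varpi(\mathcal F,\ell)$ be positive, and put $D=\ln(e+r/\varpi)$. Then for $b\ge1$ and $h\in b\mathcal F$,*

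$$\ell(h)\le8r\max\Big(b,\ \sqrt{8\kappa}\,\frac{\|h\|_2}{\varepsilon\sqrt D}\Big).$$

- When the classes are not nested, different losses may favor different classes. They are reconciled by a Helly property of the $L_\pi$ scale. The sparse choice of exponents in its proof is borrowed from interpolation theory [6].

**LEMMA 2.** *Suppose that finitely many balls $\{g\in L_2:\|g-z_t\|_{\pi_t}\le r_t\}$, with $z_t\in L_2$, $r_t>0$ and $1\le\pi_t\le\infty$, meet pairwise. Then some $g\in L_2$ satisfies $\|g-z_t\|_{\pi_t}\le43r_t$ for all $t$.*

The price in (3) cannot be lowered, and compatibility cannot be omitted. The first example below transfers the conflict between local and global risks found in [7] to frequency bands.

**THEOREM 2.** *Consider white noise on the circle, with $\varepsilon=N^{-1/2}$. There are absolute constants $c,C,M_0>0$ with the following properties.*

(i) *For all $K\ge2$ and $M\ge M_0$ there are a class $\mathcal F$ and losses $\ell_0,\dots,\ell_M$ with $\rho_N(\mathcal F,\ell_t)\ge K\varpi(\mathcal F,\ell_t)$, for which no estimator satisfies*

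$$P_f\big\{\ell_t(\hat f-f)\le c\,\rho_N(\mathcal F,\ell_t)\sqrt{\ln M/\ln K}\big\}\ge3/4\quad\text{for all $t$ and all } f\in\mathcal F.$$

(ii) *For each $n=2^j\ge16$ there are two classes, each with minimax $L_\infty$ risk at most $C\varepsilon n^{1/4}\sqrt{\ln n}$, on whose union no radius below $\varepsilon\sqrt{n/2}$ is attainable in $L_\infty$.*

## 3. APPLICATIONS

In this section $N\ge2$ and $\varepsilon=N^{-1/2}$. We fix $A\ge1$ and $0<\eta<1/2$.

Let $g^*$ be the decreasing rearrangement of $|g|$. For a nonincreasing $w\ge0$ on $(0,1)$ put $\lambda_w(g)=\int_0^1g^*w$. A *rearrangement-invariant norm* is a norm of the form $\|g\|_X=\sup_{w\in\mathcal W}\lambda_w(g)$ with $\|1\|_X=1$. Up to normalization, this covers every rearrangement-invariant Banach function norm [2, Chap. 2], including the $L_\pi$, Lorentz and Orlicz norms.

With $\Lambda=(I-\Delta)^{1/2}$, set $\ell_{\sigma,X}(g)=\|\Lambda^\sigma g\|_X$, the value being infinite if $\Lambda^\sigma g$ is not an integrable function. For $X=L_\pi$ this is the Sobolev loss. Let $V$ be the tensor de la Vallée Poussin operator of order $\lceil N^A\rceil$. Its kernel is a trigonometric polynomial of degree $O(N^A)$ with $L_1$ norm at most $3^d$.

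### 3.1. Density Estimation

Let $\mathcal U=\{f:\|f\|_\infty\le1,\ \int f=0\}$, and let $X_1,\dots,X_N$ be independent with density $1+f$. The density is allowed to vanish.

**THEOREM 3.** *There is $C=C(A,\eta,d)$ with the following properties.*

(i) *For every $b$-compatible family of at most $N^A$ classes in $\mathcal U$, there is one estimator $\hat f$ such that*

$$R_N(\hat f;\mathcal F,\|\cdot\|_\pi)\le Cb\,\big(\rho_N(\mathcal F,\|\cdot\|_\pi)+N^{-1/2+\eta}\big) \tag{4}$$

*for every member $\mathcal F$ and every $\pi\in[1,N]\cup\{\infty\}$.*

(ii) *For every chain of classes in $\mathcal U$, of any cardinality, there is one estimator $\hat f$ such that*

$$R_N(\hat f;\mathcal F,\ell)\le C\big(\rho_N(\mathcal F,\ell)+N^\eta\varpi(\mathcal F,\ell)+N^{-A}\big)+\sup_{f\in\mathcal F}\ell(f-Vf) \tag{5}$$

*for every member $\mathcal F$ and every $\ell=\ell_{\sigma,X}$ with $|\sigma|\le A$ and $X$ rearrangement invariant.*

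Densities $g\le B$, with $B>2$, reduce to this setting at the cost of a factor $B$. Replacing each observation by a uniform one with probability $1-1/B$ turns $g-1$ into $(g-1)/B\in\mathcal U$.

### 3.2. Nonparametric Regression

Now let $\mathcal U=\{f:\|f\|_\infty\le1\}$ and fix $\alpha>2$. The pairs $(X_i,y_i)$ are independent and identically distributed, $X_i$ is uniform, and

$$E(y_i\mid X_i)=f(X_i),\qquad P(|y_i|>t\mid X_i)\le t^{-\alpha}\quad(t\ge1). \tag{6}$$

The law is otherwise unknown, and the supremum in $R_N$ also runs over all laws satisfying (6). After a change of scale, this includes bounded functions observed in noise with three moments, as in [9].

**THEOREM 4.** *Both statements of Theorem 3 hold in the model (6), with $C$ depending also on $\alpha$. They also hold in the white noise model with the same $\mathcal U$.*

*Comments.* The remainder in (4) is absorbed whenever $\rho_N\ge N^{-1/2+\eta}$. Thus on any countable compatible family, one sequence of estimators has the exact minimax order for every such class and every $\pi$: use the first $N$ classes at sample size $N$. This includes any logarithmic factors that the minimax rates have on boundaries between zones. A family that is monotone in finitely many bounded real parameters can be put on a grid of mesh $1/N$. Each class is then estimated at the rate of the next larger grid class.

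To illustrate (5), let $\mathcal F$ be any class that is bounded in $B^s_{p\infty}$, $p\ge1$, and contains the zero-mean functions of some ball of $C^s$. Let $0\le\sigma<s$. A harmonic of $\mathcal F$ has amplitude $O(|k|^{-s})$, so $\varpi=O(N^{-(s-\sigma)/(2s)})$. The classical lower bound on Hölder balls gives $\rho_N\ge cN^{-(s-\sigma)/(2s+d)}$. Hence, for small $\eta$ and large $A$, the right side of (5) is $O(\rho_N)$ on any compact part of the range $\pi\ge p$, $0\le\sigma<s-d/p+d/\pi$ considered in [9]. If $\sigma<s-d/p$, the same is true for all $X$.

These are existence theorems. The construction takes the nonadaptive estimators and their risk bounds as input, and we make no claim about computing time. Convexity is used throughout, so the cases $p<1$ and $\pi<1$ of [9] are not covered.

## 4. PROOFS OF THEOREMS

### 4.1. Proof of Lemma 1

After dividing $h$ by the maximum in the statement, it is enough to prove

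$$h\in\mathcal F,\quad \|h\|_2^2\le\varepsilon^2D/(8\kappa)\quad\Longrightarrow\quad\ell(h)\le8r.$$

Let $T$ attain $r$. By Assumption 1, $\mathrm{KL}(P_{\tau_xh},P_0)\le D/8$ for all $x$.

If $D\le3$, Pinsker's inequality shows that $P_h$ and $P_0$ are at total variation distance less than $1/2$. The events $\{\ell(T)\le r\}$ and $\{\ell(T-h)\le r\}$ therefore meet, and $\ell(h)\le2r$.

Now let $D>3$ and suppose that $\ell(h)>8r$. The set

$$E=\{x:\ell(\tau_xh-h)\le2r\}$$

is closed and symmetric. We claim that $|E|\le e^{-D/2}$.

We may assume $|E|>0$. Put $\mu=1_E/|E|$ and $g=h*\mu*\mu$. For $x,y\in E$ we have $\ell(\tau_{x+y}h-h)\le4r$. Jensen's inequality gives $\ell(g-h)\le4r$, so $\ell(g)>4r$.

The Fourier coefficients $c_k$ of $\mu$ are real and even, and $\sum c_k^2=1/|E|$. Thus

$$g=\sum_{k\in\mathbb Z^d}c_k^2h_k,\qquad h_k=h*\cos\langle k,\cdot\rangle,$$

with convergence in $L_2$. Each $h_k$ is a harmonic in $\mathcal F$, and $\|h_k\|_2\le\|h\|_2\le\varepsilon\sqrt D$. Hence $\ell(h_k)\le\varpi\sqrt D$. By lower semicontinuity, $4r<\varpi\sqrt D/|E|$. This proves the claim, since

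$$|E|<\frac{\sqrt D}{4(e^D-e)}\le e^{-D/2}.$$

Let $J=\lceil e^{D/2}\rceil$. Fewer than $J$ translates of $E$ cannot cover the torus. So there are points $x_1,\dots,x_J$ with $x_i-x_j\notin E$ for $i\ne j$. The events $\{\ell(T-\tau_{x_j}h)\le r\}$ are disjoint, and the $j$th has probability at least $3/4$ under $P_{\tau_{x_j}h}$. Fano's inequality yields

$$\frac34\le\frac{D/8+\ln2}{\ln J}\le\frac14+\frac{2\ln2}{3}<\frac34,$$

a contradiction. ∎

### 4.2. Proof of Lemma 2

If all exponents are equal, take the center of the smallest ball. Otherwise put $\theta_t=1/\pi_t$, and write $\|\cdot\|_{[\theta]}$ for the $L_{1/\theta}$ norm.

Let $\phi$ be the greatest convex function on $[\min\theta_t,\max\theta_t]$ with $\phi(\theta_t)\le\ln r_t$ for all $t$. Call $\theta_t$ a contact point if equality holds. The endpoints are contact points, and $\phi$ is affine between consecutive contact points.

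Start from $a_0=\min\theta_t$. Let $a_{k+1}$ be the largest contact point such that the chord of $\phi$ over $[a_k,a_{k+1}]$ exceeds $\phi$ by at most one. Stop at $a_m=\max\theta_t$. Let $L_k$ be the affine function extending this chord.

The convex function $\phi-L_k$ vanishes at $a_k$ and $a_{k+1}$, so it is monotone on each side of $[a_k,a_{k+1}]$. On every interval $[a_i,a_{i+2}]$ its chord exceeds it somewhere by more than one. If it is monotone on such an interval, it must change there by more than one. Consequently $\phi(a_j)-L_k(a_j)$ is at least $\lfloor(k-j)/2\rfloor$ for $k\ge j$, and at least $\lfloor(j-k-1)/2\rfloor$ for $k<j$. It follows that

$$\sum_ke^{L_k(a_j)}\le\frac4{1-e^{-1}}\,e^{\phi(a_j)}\le7e^{\phi(a_j)}. \tag{7}$$

Let $y_k$ be the center of a ball that gives the contact at $a_k$. Since the balls meet, $y_{k+1}-y_k=p+q$ with

$$\|p\|_{[a_k]}\le e^{L_k(a_k)},\qquad\|q\|_{[a_{k+1}]}\le e^{L_k(a_{k+1})}.$$

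Write $e^{L_k(\theta)}=\lambda\mu^\theta$. The inequality $\|h\|_{[\theta]}\le\lambda\mu^\theta$ means $\int|h/\lambda|^{1/\theta}\le\mu$ if $\theta>0$, and $|h|\le\lambda$ if $\theta=0$. If it holds at $\theta=a$, then it holds for $h1_{|h|\le\lambda}$ at all $\theta\le a$, and for $h1_{|h|>\lambda}$ at all $\theta\ge a$. Thresholding $p$ and $q$ at $\lambda$ therefore gives $y_{k+1}-y_k=v_k+u_k$, where

$$\|v_k\|_{[\theta]}\le2e^{L_k(\theta)}\ \ (\theta\le a_k),\qquad\|u_k\|_{[\theta]}\le2e^{L_k(\theta)}\ \ (\theta\ge a_{k+1}).$$

Set $g=y_0+\sum_kv_k$. Then $g-y_j=\sum_{k\ge j}v_k-\sum_{k<j}u_k$, and (7) gives $\|g-y_j\|_{[a_j]}\le14e^{\phi(a_j)}$.

Finally, let $\theta_t\in[a_k,a_{k+1}]$. The $t$th ball meets the chosen balls at $a_k$ and $a_{k+1}$. Hence $g-z_t=p+q=p'+q'$, where now

$$\|p\|_{[a_k]}\le15e^{\phi(a_k)},\quad\|p'\|_{[a_{k+1}]}\le15e^{\phi(a_{k+1})},\quad\|q\|_{\pi_t},\ \|q'\|_{\pi_t}\le r_t.$$

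Pointwise, $|g-z_t|\le\min(|p|,|p'|)+|q|+|q'|$. By Hölder's inequality,

$$\|g-z_t\|_{\pi_t}\le15e^{L_k(\theta_t)}+2r_t\le(15e+2)r_t\le43r_t.\qquad∎$$

### 4.3. Proof of Theorem 1

Denote the two observations by $Y'$ and $Y''$. Let $T_t$ attain $r_t$, and put $D_t=\ln(e+r_t/\varpi_t)$. Call $t$ *true* if $f\in\mathcal F_t$.

*Step 1: lists.* Let $J=\lceil4M/\delta\rceil$. Given $Y'$, draw $\tilde Y_1,\dots,\tilde Y_J$ independently from $S(Y',\cdot)$. Compute all the estimates $T_t(\tilde Y_j)/\gamma$, with independent randomizations.

Fix a true $t$. Let $\varphi(y)$ be the probability that $\ell_t(T_t(y)-\gamma f)\le r_t$. Since $\gamma f\in\mathcal F_t$, we have $\int\varphi\,dQ\ge3/4$. By (2), all $J$ trials fail with probability

$$\int(1-S\varphi)^J\,dP\le\frac1J\int(S\varphi)^{-1}\,dP\le\frac{16}{9J}\le\frac\delta{2M}.$$

A successful trial gives an estimate within $\ell_t$-distance $\kappa r_t$ of $f$.

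Fix an $L_2$-dense sequence in each $\mathcal F_t$. By Lemma 1 with $b=2$, every element of $\mathcal F_t$ is within $\ell_t$-distance $16r_t$ of some term. Replace each estimate by the first term $z$ within $(16+\kappa)r_t$ of it, or by the first term of the sequence if there is none. Attach to $z$ the convex *cell*

$$G(t,z)=\{g\in\mathcal F_t:\ell_t(g-z)\le18\kappa r_t\}.$$

There are at most $MJ$ cells. With probability at least $1-\delta/2$, every true $t$ has a cell containing $f$. All later choices depend only on these countably valued lists and on finitely many test outcomes, so they are measurable.

*Step 2: tests.* Put $u=\ln(2M^2J/\delta)$ and $\Delta=2\kappa\varepsilon\sqrt u$. Note that $u\le C\ln(M/\delta)$.

If two cells $G,G'$ are at $L_2$ distance greater than $\Delta$, there is a unit vector $v$ with

$$\inf_{G'}\langle\cdot,v\rangle-\sup_G\langle\cdot,v\rangle>\Delta.$$

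Compare $\hat v(Y'')$ with the midpoint of this gap, and reject the cell on the opposite side. By Assumption 2, a cell containing $f$ is rejected in a given test with conditional probability at most $e^{-u}$.

A cell *survives* if no test rejects it. Any two surviving cells are at distance at most $\Delta$. Since $M\cdot MJe^{-u}=\delta/2$, the following event has probability at least $1-\delta$:

$$\text{every true $t$ has a surviving cell containing } f. \tag{8}$$

*Step 3: balls.* Let $G(t,z)$ and $G(t',z')$ survive. Choose points $g,g'$ in them with $\|g-g'\|_2\le2\Delta$. Decompose $g-g'=h+h'$ by (1). Lemma 1 gives

$$\ell_t(h)\le C(\kappa)\,b\,r_t\sqrt{1+u/D_t},$$

and similarly for $h'$. Set

$$\bar r_t=C_1(\kappa)\,b\,r_t\sqrt{1+\ln(M/\delta)/D_t},\qquad B(t,z)=\{g:\ell_t(g-z)\le\bar r_t\}.$$

For $C_1$ large enough, $G(t,z)\subset B(t,z)$, and the point $g-h=g'+h'$ lies in both $B(t,z)$ and $B(t',z')$. Thus the balls of the surviving cells meet pairwise.

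*Step 4: the estimator.* Whenever a rule below selects nothing, set $\hat f=0$.

Consider case (b). If all losses are equal, let $\hat f$ be the center of the smallest surviving ball. If they are $L_\pi$ norms, take the point given by Lemma 2. Either way, $\ell_t(\hat f-z)\le43\bar r_t$ for every surviving cell $G(t,z)$. On the event (8), $\ell_t(\hat f-f)\le44\bar r_t$ for every true $t$.

In case (a), number the problems so that $\mathcal F_1\subset\dots\subset\mathcal F_M$. Let $B_t$ be the $\ell_t$-ball of radius $3\bar r_t$ around the center of the first surviving cell with label $t$. If there is no such cell, let $B_t$ be empty. On (8), Step 3 shows that $f\in B_t$ for every true $t$.

Let $\hat t$ be the least index for which $\mathcal F_M\cap\bigcap_{t\ge\hat t}B_t$ is nonempty, and choose $\hat f$ in this set. The true indices form a final segment of $\{1,\dots,M\}$. On (8) they are therefore all at least $\hat t$, and $\ell_t(\hat f-f)\le6\bar r_t$ for each of them. ∎

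### 4.4. Proof of Theorem 2

For $k\ge1$ let $H_k$ be the span of the harmonics with frequencies $kn<m\le(k+1)n$, and let $\Pi_k$ be the orthogonal projection onto it. On $H_k$ we have $\|g\|_\infty\le\sqrt{2n}\,\|g\|_2$. Equality holds for the unit vector $e_k=\sqrt{2/n}\sum_m\cos mx$.

We use two standard facts. First, if $Z\in H_k$ has independent centered Gaussian coefficients of variance at most one, then $E\|Z\|_\infty^2\le Cn\ln n$. This is the Salem–Zygmund bound [15, Chap. 6], applied after factoring out $e^{iknx}$. Second, signals at $L_2$ distance $\varepsilon$ give laws at total variation distance less than $1/2$. So an attainable radius is at least half the loss between two such signals.

(i) Take $n=\lceil16K^2\rceil$ and $\lambda^2=\frac12\ln M\ge1$. Define

$$\mathcal F=\Big\{f\in\bigoplus_{k=1}^MH_k:\sum_k\|\Pi_kf\|_2\le\lambda\varepsilon\Big\},\qquad\ell_k(g)=\frac{\|\Pi_kg\|_\infty}{\sqrt{2n}},\qquad\ell_0=\sum_{k=1}^M\ell_k.$$

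Write $\rho_t=\rho_N(\mathcal F,\ell_t)$. The signals $0$ and $\varepsilon e_k$, with Chebyshev's inequality, give $\rho_t\ge\varepsilon/4$. Also $\varpi(\mathcal F,\ell_t)\le\varepsilon/\sqrt n$, so the ratio is at least $K$. The estimators $0$ and $\Pi_kY$ give $\rho_0\le\lambda\varepsilon$ and $\rho_k\le C\varepsilon\sqrt{\ln K}$.

Put $\Gamma=c\sqrt{\ln M/\ln K}$, with $c$ so small that $\Gamma\rho_k\le\lambda\varepsilon/2$ for $k\ge1$. Suppose that an estimator as in the statement exists. Under the signal $\lambda\varepsilon e_k$, the event

$$E_k=\{\ell_k(\hat f)\ge\lambda\varepsilon/2,\ \ \ell_0(\hat f)\le(\Gamma+1)\lambda\varepsilon\}$$

has probability at least $1/2$. The likelihood ratio with respect to $P_0$ has second moment $e^{\lambda^2}=\sqrt M$. By the Cauchy–Schwarz inequality, $P_0(E_k)\ge1/(4\sqrt M)$.

At most $2(\Gamma+1)$ of the events $E_k$ can occur together. Hence $\sqrt M\le8(\Gamma+1)$, which fails for $M\ge M_0$.

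(ii) Let $U$ act on $H_1$ by multiplying the harmonics by the Rudin–Shapiro signs [22]. Then $U^2=I$ and $\|Ue_1\|_\infty\le2$. With $\beta=n^{-1/4}$, put

$$\mathcal F_1=\{g\in H_1:\|g\|_\infty\le2\varepsilon/\beta\},\qquad\mathcal F_2=(I+\beta U)\mathcal F_1.$$

On $\mathcal F_1$ use the estimator $0$. For $f=g+\beta Ug\in\mathcal F_2$ use $\beta U(I+\beta U)^{-1}\Pi_1Y$. Its bias is $-g$, and its random part has risk at most $C\beta\varepsilon\sqrt{n\ln n}$. Both risks are therefore as stated.

For $g=\varepsilon Ue_1/\beta$ we have $g\in\mathcal F_1$ and $g+\varepsilon e_1\in\mathcal F_2$. These signals are at $L_2$ distance $\varepsilon$ and at $L_\infty$ distance $\varepsilon\sqrt{2n}$. ∎

### 4.5. Proof of Theorems 3 and 4

We first check the assumptions. For $g\ge0$ and $q\ne0$, write $\|g\|_{L_q(P)}=(\int g^q\,dP)^{1/q}$. The next lemma is a case of reverse hypercontractivity [20], with a short direct proof.

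**LEMMA 3.** *Let $Q=PS$, and suppose that $S(x,\cdot)\ge Q/2$ for all $x$. Then for every $n$ and every bounded $\varphi\ge0$,*

$$\|S^{\otimes n}\varphi\|_{L_{-1}(P^n)}\ge\|\varphi\|_{L_{1/2}(Q^n)}. \tag{9}$$

*Proof.* Let $n=1$ and normalize so that $\int\varphi\,dQ=1$. The Markov kernel $S_1=2S-Q$ satisfies $PS_1=Q$ and $S\varphi=S_1\big((1+\varphi)/2\big)$. Put $s=\sqrt\varphi$ and $a=\int s\,dQ$. We have

$$\frac2{1+s^2}=1-\frac{s^2-1}2+\frac{(s^2-1)^2}{2(1+s^2)}\le1-\frac{s^2-1}2+(s-1)^2.$$

Jensen's inequality now gives

$$\int(S\varphi)^{-1}dP\le\int\frac2{1+s^2}\,dQ\le3-2a\le a^{-2},$$

which is (9).

For general $n$, apply this bound in the first variable. Then interchange the $L_{1/2}$ norm in that variable with the $L_{-1}$ norm in the others, by the reverse Minkowski inequality $\|\int F_y\,dQ(y)\|_{L_{-2}}\ge\int\|F_y\|_{L_{-2}}\,dQ(y)$. Induction finishes the proof. ∎

For $0\le\varphi\le1$, (9) implies (2), because $\sqrt\varphi\ge\varphi$.

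**LEMMA 4.** *In each of the three models, the data yield two independent copies of an observation that satisfies Assumptions 1–3 with $\varepsilon=N^{-1/2}$ and with $\kappa$ depending at most on $\alpha$. In white noise one may take $\mathcal U=L_2$. For this observation, every positive $r\ge120\rho_N(\mathcal F,\ell)$ is attainable. All the laws $PS$ are dominated by one probability measure.*

*Proof. White noise.* With an independent noise $\xi'$, the observations $Y\pm\varepsilon\xi'$ are independent and have noise level $\sqrt2\varepsilon$. Assumptions 1 and 2 are immediate.

Let $S$ halve the observation and add independent noise that restores its level. Then $\gamma=1/2$. On the standardized noise, $S$ acts as the Ornstein–Uhlenbeck operator $O_\varrho$ with correlation $\varrho=1/2$. Borell's theorem [5] states that, for Gaussian measure,

$$\|O_\varrho\varphi\|_{L_q}\ge\|\varphi\|_{L_p}\quad\text{if }\varphi\ge0,\ \ q<p<1,\ \ \varrho^2\le\frac{1-p}{1-q}.$$

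The choice $p=1/2$, $q=-1$ gives (2). The law of pure noise dominates all the laws $PS$.

A copy divided by $\sqrt2$ is an observation of $f/\sqrt2$ in the original model. Attainability follows from Chebyshev's inequality.

*Density estimation and regression.* Take two disjoint subsamples of size $n=\lfloor N/2\rfloor\ge N/3$. In regression let $P_f$ be the law with $y_i=\pm1$. In both models the $\chi^2$ divergence of one point from its law at $f=0$ equals $\|f\|_2^2$. This gives Assumption 1.

The variables $v(X_i)-\int v$ in the first model, and $y_iv(X_i)$ in the second, have mean $\langle f,v\rangle$ and bounded variance. If $\lceil8u\rceil\le n$, the median of $\lceil8u\rceil$ block means [21] satisfies Assumption 2, by the inequalities of Chebyshev and Hoeffding. Otherwise take $\hat v=0$, since $|\langle f,v\rangle|\le1\le3\sqrt{u/n}$.

For densities, let $S$ keep each point with probability $1/3$ and otherwise replace it by a uniform point. The output density is $1+f/3\le4/3$, and the kernel is at least $2/3$ times the uniform law. Lemma 3 gives Assumption 3 with $\gamma=1/3$.

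For regression, first round $y_i$ at random to one of its two neighbors in $\{\pm2^k:k\ge0\}$, preserving the mean. By (6), each value $\pm2^k$ then has conditional probability at most $2^{\alpha}2^{-\alpha k}$. Let $P_\circ$ be the law under which $X$ is uniform and $y$ is independent of $X$, with mass $\frac12(1-2^{-\alpha})2^{-\alpha k}$ at each of $\pm2^k$. The rounded law is at most $BP_\circ$, where $B=2^{\alpha+2}$.

Keep the rounded pair with probability $1/(B+1)$, and otherwise draw from $P_\circ$. The kernel is at least $\frac B{B+1}P_\circ$, and the output law is at most twice this measure. So Lemma 3 applies. The conditional tails of the output are at most $2t^{-\alpha}$, and halving the response restores (6). This gives Assumption 3 with $\gamma=1/(2B+2)$. Domination is clear in both models.

It remains to check attainability. By Chebyshev's inequality, some estimator based on $N$ points has error at most $r/30$ with probability at least $9/10$, uniformly on $\mathcal F$. Simulate $N$ points for $f/30$ as follows. Each point is, with probability $1/30$, the next unused point of the subsample, and otherwise a draw from the law for $f=0$. By Markov's inequality the subsample runs out with probability at most $1/10$. Applying the estimator and multiplying by 30 attains $r$. ∎

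*Proof of statement* (i). Use all the classes, and all $\pi\in(N^{-1}\mathbb Z\cap[1,N])\cup\{\infty\}$. Apply case (b) of Theorem 1 with

$$r_t=120\big(\rho_N(\mathcal F_t,\ell_t)+N^{-1/2+\eta}\big),\qquad\varpi_t=\sqrt2\,\varepsilon,\qquad\delta=1/N.$$

Then $r_t/\varpi_t\ge N^\eta$ and $M/\delta\le N^{A+4}$. Truncate the estimator to $[-1,1]$. This increases no $L_\pi$ error, and the exceptional event contributes at most $2N^{-1/2}$ to the risk. So (4) holds on the grid.

For another $\pi\le N$, let $\pi'$ be the next grid point. Then $\pi/\pi'\ge1-1/N$, and for $|g|\le2$,

$$\|g\|_\pi\le\|g\|_{\pi'}\le2^{1-\pi/\pi'}\|g\|_\pi^{\pi/\pi'}\le4(\|g\|_\pi+1/N).$$

Hence $\rho_N(\mathcal F,\|\cdot\|_{\pi'})\le4\big(\rho_N(\mathcal F,\|\cdot\|_\pi)+1/N\big)$, and (4) follows for $\pi$.

*Proof of statement* (ii). Below, $C$ denotes constants depending only on $A,\eta,d,\alpha$.

*Step 1: reduction to $N^C$ losses.* A similar count for symmetric norms on $\mathbb R^n$ is used in [8]. Let $g$ be a trigonometric polynomial whose degree is at most that of the kernel of $V$. By Bernstein's inequality, $|g|\ge\|g\|_\infty/2$ on a set of measure at least $2^{-L}$, for an integer $L\le C\ln N$ independent of $g$.

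For a weight with $\int w=1$, put $W(t)=\int_0^tw$. Call the sequence $\lfloor\log_2W(2^{-l})\rfloor$, $0\le l\le L$, the *type* of $w$. It starts at zero and, by concavity, decreases by 0 or 1 at each step. So there are at most $2^L$ types. If $w$ and $w'$ have the same type, then $W\le4W'$ on $[2^{-L},1]$. Therefore

$$\lambda_w(g)=\int_0^{\|g\|_\infty}W(|\{|g|>s\}|)\,ds\le2\int_0^{\|g\|_\infty/2}W(|\{|g|>s\}|)\,ds\le8\lambda_{w'}(g).$$

Next, $\|g\|_1\le\lambda_w(g)\le\|g\|_\infty$. Summing over Fourier coefficients gives $\|\Lambda^hg-g\|_\infty\le\|g\|_1/2$ for $|h|\le N^{-C}$.

Choose one weight $w'$ of each type, and a grid of mesh $N^{-C}$ for $\sigma'\in[-A,A]$. This gives a list of at most $N^C$ losses $\ell'=\lambda_{w'}(\Lambda^{\sigma'}V\,\cdot)$. Every $\lambda_w(\Lambda^\sigma V\,\cdot)$ with $\int w=1$ and $|\sigma|\le A$ is within a factor 16 of a listed loss. All these losses are at most $N^C$ on $\mathcal U$.

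*Step 2: reduction to $N^C$ classes.* Write

$$\psi(\mathcal F,\ell)=\rho_N(\mathcal F,\ell)+N^\eta\varpi(\mathcal F,\ell).$$

For each listed $\ell'$ and each $x=2^jN^{-A}\le N^C$, $j\ge0$, let $\mathcal G$ be the union of the members of the chain with $\psi(\mathcal F,\ell')\le x$. Omit empty unions. Since $\psi$ increases with the class, the sets $\mathcal G$ again form a chain of classes. Also $\varpi(\mathcal G,\ell')\le N^{-\eta}x$.

We claim that $241\kappa x$ is attainable for $(\mathcal G,\ell')$. The loss $\ell'$ depends on finitely many Fourier coefficients, so $\mathcal U$ has a finite $x$-net for it. For each $\mathcal F$ in the union, take an estimator attaining $120x$ and move it to the nearest net point. It then attains $241x$.

This estimator is described by the probabilities $\varphi_z(y)$ of selecting the net points $z$. Regard them as elements of $L_\infty$ of the dominating measure in Lemma 4, and take a weak-star cluster point as $\mathcal F$ increases. For $f\in\mathcal G$ and $P\in\mathcal P_f$, the inequality

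$$\sum_{z:\ \ell'(z-\gamma f)\le241x}\ \int\varphi_z\,d(PS)\ge3/4$$

holds for all sufficiently large $\mathcal F$ in the union, and so it holds at the cluster point. Apply $S$, use the limiting rule, and divide by $\gamma$. This proves the claim.

*Step 3: conclusion.* Apply case (a) of Theorem 1 to the problems $(\mathcal G,\ell')$, with $r_t=241\kappa x$, $\varpi_t=N^{-\eta}x$ and $\delta=N^{-C}$. We obtain $\tilde f\in\mathcal U$ such that, with probability at least $1-\delta$,

$$\ell'(\tilde f-f)\le C\big(\psi(\mathcal F,\ell')+N^{-A}\big) \tag{10}$$

for all listed $\ell'$ and all members $\mathcal F$ containing $f$. Set $\hat f=V\tilde f$.

Let $\ell=\ell_{\sigma,X}$. Take a nonzero $w\in\mathcal W$ and put $a=\int w\le1$. By Step 1, some listed $\ell'$ makes $a\ell'$ comparable, within a factor 16, to $\lambda_w(\Lambda^\sigma V\,\cdot)$. The latter is at most $3^d\ell$. Hence $a\psi(\mathcal F,\ell')\le C\psi(\mathcal F,\ell)$. Multiplying (10) by $a$ and taking the supremum over $w$ gives

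$$\ell(\hat f-Vf)\le C\big(\psi(\mathcal F,\ell)+N^{-A}\big).$$

On the exceptional event, the left side is at most $\|\Lambda^\sigma V(\tilde f-f)\|_\infty$. This is bounded by a power of $N$ that does not depend on $\delta$. If the exponent in $\delta$ is large enough, that event contributes at most $N^{-A}$ to the risk. Adding $\ell(f-Vf)$ proves (5). ∎
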